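# Worst-case variance and collapse of simple stratified sampling for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Simple stratified sampling (SSS) advances $N=p^{2d}$ copies of a $d$-dimensional Markov chain and sorts them at each step. For regular chains whose components move independently, El Haddad, Lécot and L'Ecuyer bounded the variance of the estimated distribution function by $O(N^{-1-1/(2d)})$, the number $n$ of steps being fixed. We keep their assumptions, take a product initial density, and determine the order of the worst-case variance jointly in $n$ and $N$. For stochastically monotone chains, it is $\min(nN^{-3/2},N^{-1/2})$ if $d=1$ and $\min(nN^{-1-1/(2d)},1)$ if $d\ge2$. We also determine it when monotonicity is replaced with an integer bound $M\ge2$ on the variation of the transition functions. The two ceilings are reached, as $n\to\infty$, by time-homogeneous Gaussian chains. For the one-dimensional random walk, the variance tends to that of $\sqrt N$ independent copies. For $d\ge2$ and any sort that uses only coordinate ranks, there is a monotone Gaussian chain for which it tends to that of a single copy.

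## 1 Introduction

Particle methods for transport problems and pricing algorithms often follow a Markov chain over very many steps. To judge a variance reduction technique for such uses, one needs to know how its error depends on the number of steps as well as on the sample size.

We consider a chain on a product $\mathcal X=\prod_{i=1}^d\mathcal X_i$ of open intervals $\mathcal X_i=(a_i,b_i)$, of the form

$$X_{n,i}=\varphi_{n,i}(X_{n-1,i},U_{n,i}),\qquad n\ge1,\quad 1\le i\le d, \tag{1}$$

where the $U_{n,i}$ are independent and uniform over $I:=(0,1)$. The law of $X_n$ is $P_n$. We estimate $P_n(s_z)$, where $s_z$ is the indicator function of $\prod_i(a_i,z_i)$. With $N$ independent copies, the Monte Carlo (MC) variance is at most $1/(4N)$ for every $n$.

Array-RQMC [9, 10] sorts the copies and drives them with evenly spread points. With stratified points, a bound $O(N^{-3/2})$ is proved in dimension one in [9]. *Simple stratified sampling* (SSS) is a related method in which a state may be selected several times. It is analyzed for $d=1$ in [2]. For any $d$, El Haddad, Lécot and L'Ecuyer [3] obtain the bound $\beta_n/(pN)$, where $N=p^{2d}$. If the transition distribution functions have variation at most $M$ in the starting point, their $\beta_n$ grows like $n$ for $M=1$ and like $M^{2dn}$ for $M>1$. The recent one-dimensional Array-RQMC bounds of [1] are also for a fixed horizon, unless the transitions strictly contract the variation.

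For particle filters, the variance of one sorted resampling step is bounded in [5, 11], and [11] gives a one-step lower bound for all orderings. Long-time stability of resampling within groups is studied in [6, 15]. There the particles carry weights, and the unstable examples of [6] have groups fixed in advance. We borrow two classical facts from population genetics: repeated sampling with replacement leaves a single ancestor [4], and a population of random walkers resampled as a whole moves as one cluster [13]. The question for SSS is whether sorting confines this effect to small groups of states.

We show that the answer depends on the dimension. Under the assumptions of [3], with a product initial density, the worst-case variance has the following order for all $n\ge1$ and $p\ge2$.

| Chains | Order of the worst-case variance |
|---|---|
| monotone, $d=1$ | $\min\big(n/(pN),\ N^{-1/2}\big)$ |
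| monotone, $d\ge2$ | $\min\big(n/(pN),\ 1\big)$ |
| integer $M\ge2$, any $d$ | $\min\big(N^{-1}\sum_{k=1}^n\min(1,M^k/p),\ 1\big)$ |

So, for monotone chains with $d\ge2$, the bound of [3] is optimal in both $n$ and $N$ until it becomes trivial. In the other two cases it can be improved, and the table says how far. The chains that give the lower bounds depend on $N$ and are not time-homogeneous. However, Gaussian chains with constant coefficients reach the first two ceilings as $n\to\infty$. For $d\ge2$, no other sort based on ranks prevents this.

Sect. 2 describes the method and Sect. 3 contains the matching bounds. The Gaussian chains are treated in Sect. 4, and open questions are collected in Sect. 5.

## 2 Markov Chain Simulation

We fix an integer $p\ge2$ and put $K:=p^d$ and $N:=K^2$. We write $[1,p]:=\{1,\dots,p\}$ and $\varphi_n:=(\varphi_{n,1},\dots,\varphi_{n,d})$. The standard normal distribution function is $\Phi$.

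### 2.1 Simple Stratified Sampling

We suppose that $P_0$ has a product density, and we use the initialization proposed in [3]. The cube $I^d$ is cut into $N$ cubes of side $p^{-2}$. One uniform point is drawn in each, independently, and the inverse marginal distribution functions are applied. The passage from time $k-1$ to time $k$ is as follows.

**(S1)** The states are split into $p$ equal groups by increasing first coordinate. Each group is split into $p$ equal groups by increasing second coordinate, and so on. This gives $K$ *blocks* $B_\alpha$, $\alpha\in[1,p]^d$, of $K$ states each.

**(S2)** Let $J_\gamma$, $\gamma\in[1,p]^d$, be the cubes of side $1/p$ that partition $I^d$. For each pair $(\alpha,\gamma)$, a *parent* $x$ is drawn uniformly in $B_\alpha$ and a point $u$ is drawn uniformly in $J_\gamma$, all draws being independent. The *offspring* $Y^k_{\alpha,\gamma}:=\varphi_k(x,u)$ are the new states.

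This is the scheme of [3], where the first $d$ components of a stratified point of $I^{2d}$ draw the parent. The blocks with the same $\alpha_1$ form a *slab*. Those with the same $(\alpha_1,\dots,\alpha_{d-1})$ form a *column*.

Let $\widehat P_k$ be the empirical law of the states at time $k$, and $\mathcal F_k$ the history up to that time. For $f\in L^2(P_n)$, put

$$f_n:=f,\qquad f_{k-1}(x):=\int_{I^d}f_k(\varphi_k(x,u))\,du .$$

Given $\mathcal F_{k-1}$, the expected mean of $f_k$ over the offspring of a block equals the mean of $f_{k-1}$ over that block. Hence $\widehat P_k(f_k)$ is a martingale with expectation $P_n(f)$, and

$$\mathrm{Var}\,\widehat P_n(f)=\mathrm{Var}\,\widehat P_0(f_0)+\frac1{N^2}\sum_{k=1}^n\sum_{\alpha,\gamma}\mathbb E\big[\mathrm{Var}(f_k(Y^k_{\alpha,\gamma})\mid\mathcal F_{k-1})\big]. \tag{2}$$

These facts hold for any rule that forms the blocks from the history.

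### 2.2 Idle Steps

A step is *idle* if $\varphi_k(x,u)=x$. If no cut made by (S1) separates equal values, an idle step replaces each block with a sample drawn with replacement from itself. During a run of idle steps, the blocks are therefore independent Wright–Fisher populations. We need two standard properties [4].

**Lemma 1** *Suppose that a block undergoes $t\ge1$ such steps.*

1. *If a fraction $\theta$ of its states initially lies in a given set, the final fraction has variance $\theta(1-\theta)(1-(1-1/K)^t)$.*
2. *The number $A_t$ of initial states that still have descendants satisfies $\mathbb E[A_t]\le1+3K/t$.*

*Proof* 1. The fraction is a martingale, and each step multiplies the expectation of $\theta(1-\theta)$ by $1-1/K$.

2. The mean number of distinct parents of $a\le K$ states is

$$K\big(1-(1-1/K)^a\big)\le a-\binom a2\frac1K+\binom a3\frac1{K^2}\le a-\frac{a(a-1)}{3K}.$$

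Trace the ancestors backward and put $e_t:=\mathbb E[A_t]-1$. Jensen's inequality gives $e_{t+1}\le e_t-e_t^2/(3K)$, so $1/e_{t+1}\ge1/e_t+1/(3K)$. □

## 3 Theoretical Variance Bounds

For $M\ge1$, let $\mathcal V_M$ be the class of chains (1) with a product initial density that satisfy the assumptions of [3] for all $k$ and $i$:

A1. For each $x$, the map $\varphi_{k,i}(x,\cdot)$ is an increasing bijection from $I$ onto $\mathcal X_i$. Its inverse is denoted $\psi_{k,i}(x,\cdot)$.

A2. The function $\psi_{k,i}(x,y)$ is continuously differentiable in $y$.

A3. It is continuously differentiable in $x$, tends to $0$ as $x\to b_i$, and satisfies $\int|\partial_x\psi_{k,i}(x,y)|\,dx\le M$ for every $y$.

Let $\mathcal M\subset\mathcal V_1$ be the class of *monotone* chains, for which every $\psi_{k,i}$ is nonincreasing in $x$. For a class $\mathcal C$, the worst-case variance is

$$W_n(\mathcal C):=\sup\big\{\mathrm{Var}\,\widehat P_n(s_z):\ \text{chain in }\mathcal C,\ z\in\mathcal X\big\}\le\frac14 .$$

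### 3.1 Upper Bounds

The first result uses the count of boundary strata from [3, 8], but propagates the error in $L^1$.

**Proposition 1** *For $d\ge1$, $M\ge1$ and $n\ge1$,*

$$W_n(\mathcal V_M)\le\frac dN\sum_{k=1}^n\min\Big(1,\frac{M^k}p\Big).$$

*Proof* For $f=s_z$ we have $f_k(x)=\prod_if_{k,i}(x_i)$, with $0\le f_{k,i}\le1$. Moreover,

$$f_{k,i}(x)=\int1_{\{x<y\}}\,\nu_{k,i}(dy)$$

for a signed measure $\nu_{k,i}$ of total variation at most $M^{n-k}$. This follows by backward induction, since

$$f_{k-1,i}(x)=\int\psi_{k,i}(x,y)\,\nu_{k,i}(dy),\qquad\psi_{k,i}(x,y)=-\int1_{\{x<t\}}\,\partial_t\psi_{k,i}(t,y)\,dt.$$

Condition on $\mathcal F_{k-1}$, and let $Y,Y'$ be independent copies of $Y^k_{\alpha,\gamma}$. Then

$$\mathrm{Var}\,f_k(Y)\le\frac12\sum_i\mathbb E|f_{k,i}(Y_i)-f_{k,i}(Y'_i)|\le\sum_i\int\mathbb P(Y_i<y)\,\mathbb P(Y_i\ge y)\,|\nu_{k,i}|(dy).$$

Fix $i$ and $y$, and let $\omega_\alpha$ be the oscillation of $\psi_{k,i}(x_i,y)$ over $B_\alpha$. The integrand is at most $1/4$, and it is nonzero for at most $p^{d-1}(p\omega_\alpha+2)$ values of $\gamma$. The $p$ blocks whose indices differ only in $\alpha_i$ are ordered in coordinate $i$, so $\sum_\alpha\omega_\alpha\le Mp^{d-1}$. Hence at most $(M+2)N/p\le3MN/p$ pairs $(\alpha,\gamma)$ contribute.

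Each variance in (2) is also at most $1/4$. The term of index $k$ is thus at most $\min(1,3dM^{n-k+1}/p)/(4N)$. At time $0$, a threshold cuts at most $N/p^2$ cubes, so the same argument bounds the initial term by $\min(1,dM^n/p^2)/(4N)$. Adding these bounds gives the result. □

The next bound does not depend on $n$. Its proof does not use A1–A3.

**Proposition 2** *Suppose that every $\varphi_{k,1}(x,u)$ is nondecreasing in $x$. If $f$ and $g$ are bounded nonincreasing functions of $x_1$ alone, then, for every $n$,*

$$\mathrm{Cov}\big(\widehat P_n(f),\widehat P_n(g)\big)\le\frac1p\big(P_n(fg)-P_n(f)P_n(g)\big).$$

*In particular, $W_n(\mathcal M)\le1/(4\sqrt N)$ when $d=1$.*

*Proof* All the $f_k$ and $g_k$ are nonincreasing functions of $x_1$. Let $m^k_j(\cdot)$ denote the mean over slab $j$ at time $k$, and put

$$C_k:=\sum_{j\ne l}m^k_j(f_k)\,m^k_l(g_k)=p^2\widehat P_k(f_k)\widehat P_k(g_k)-\sum_jm^k_j(f_k)\,m^k_j(g_k). \tag{3}$$

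Call the offspring of one slab a *family*, and define $\widetilde C_k$ like $C_k$ with the $p$ families in place of the slabs. The families are independent given $\mathcal F_{k-1}$, so

$$\mathbb E[\widetilde C_k\mid\mathcal F_{k-1}]=C_{k-1}. \tag{4}$$

The first $j$ slabs carry the $jN/p$ largest values of $f_k$. So the vector of family means of $f_k$ is majorized by the vector of slab means, and is a convex combination of its permutations [12]. The same holds for $g_k$, and both vectors of slab means are nonincreasing. The rearrangement inequality and (3) give $C_k\le\widetilde C_k$. Hence $\mathbb E[C_n]\le\mathbb E[C_0]$.

At time $0$ the slabs are independent, and their expected means are nonincreasing in $j$. Chebyshev's sum inequality yields $\mathbb E[C_0]\le p(p-1)P_n(f)P_n(g)$. It also yields $m^n_j(f)m^n_j(g)\le m^n_j(fg)$. Therefore

$$p^2\,\mathbb E[\widehat P_n(f)\widehat P_n(g)]\le p(p-1)P_n(f)P_n(g)+p\,P_n(fg).\qquad\square$$

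### 3.2 Lower Bounds

Our examples are simplest with piecewise linear maps, so we first show that these can be smoothed. A chain (1) on $I^d$ with uniform initial law is *elementary* if it has the following properties.

E1. Outside finitely many lines parallel to the axes, each $\varphi_{k,i}$ is defined, continuous, $I$-valued and nondecreasing in $u$.

E2. The marginals of each $P_k$ have no atoms. Almost surely, no cut made by (S1) separates equal values.

For such a chain, let $\psi_{k,i}(x,y)$ be the measure of $\{u:\varphi_{k,i}(x,u)<y\}$, and set $\psi_{k,i}(1,y):=0$.

**Lemma 2** *Consider an elementary chain, and let $s$ be the indicator function of $\{x_j<\tau\}$ for some $j$ and some $\tau\in I$.*

1. *If all the $\psi_{k,i}(\cdot,y)$ have variation at most $M$ on $(0,1]$, then $W_n(\mathcal V_M)\ge\mathrm{Var}\,\widehat P_n(s)$.*
2. *If they are all nonincreasing, then $W_n(\mathcal M)\ge\mathrm{Var}\,\widehat P_n(s)$.*

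*Proof* We omit the indices $k,i$. Let $\xi,\xi'$ be independent standard normal variables. Put $x_\varepsilon:=\Phi(\Phi^{-1}(x)+\varepsilon\xi)$, $y_\varepsilon:=\Phi(\Phi^{-1}(y)+\varepsilon\xi')$ and

$$\psi^\varepsilon(x,y):=\mathbb E\big[\psi(x_\varepsilon,y_\varepsilon)\,1_{\{x_\varepsilon<\max(y_\varepsilon,1-\varepsilon)\}}\big].$$

After a change of variables this is a Gaussian convolution, so it is smooth. For fixed $\xi,\xi'$, the integrand vanishes near $x=1$ and has variation at most $M$ in $x$. In case 2 it is nonincreasing in $x$. This gives A2, A3 and, in case 2, monotonicity.

Let $U$ be an independent uniform variable. Let $Z:=\varphi(x_\varepsilon,U)$ if $x_\varepsilon<1-\varepsilon$, and $Z:=\max(\varphi(x_\varepsilon,U),x_\varepsilon)$ otherwise. Then $\psi^\varepsilon(x,\cdot)$ is the distribution function of $\Phi(\Phi^{-1}(Z)-\varepsilon\xi')$, which has a positive density on $I$. Its inverse $\varphi^\varepsilon(x,\cdot)$ satisfies A1.

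Suppose that $\varepsilon\to0$ and $x\to x^*$, with $(x^*,u)$ off the exceptional lines. The variable above converges almost surely to $\varphi(x^*,U)$. Its quantiles then converge at continuity points, so $\varphi^\varepsilon(x,u)\to\varphi(x^*,u)$.

Run both chains with the same random numbers, listing the members of a block by their labels $(\alpha,\gamma)$ when parents are drawn. By E2 and unbiasedness, the elementary run almost surely avoids the exceptional lines and the value $\tau$. By induction on $k\le n$, almost surely, the states converge as $\varepsilon\to0$ and the blocks eventually carry the same labels. Thus $\mathrm{Var}\,\widehat P_n(s)$ converges. Finally, $s$ is a pointwise limit of functions $s_z$. □

To *redraw* a coordinate on an interval $(a,b)$ means to replace a value $x\in(a,b)$ with $a+(b-a)u$. A map that redraws on some disjoint intervals and fixes the other values is nondecreasing in $x$ and preserves the uniform law.

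In each example the states are colored red or blue. A block is *mixed* if it contains both colors. A *rest* is a run of $32K$ idle steps. By Lemma 1, the number $A$ of ancestors of a block across a rest satisfies

$$\mathbb P(A>1)\le\mathbb E[A]-1\le3/32. \tag{5}$$

**Lemma 3** *For $d\ge1$ and $n\ge1$, we have $W_n(\mathcal M)\ge\dfrac{2K}{9pN}\,(1-e^{-n/K})$.*

*Proof* Let all steps be idle, and call a state red if $x_d<1/(2p)$. Each initial block lies in a cube of side $1/p$, and has $K/p$ states in each of the $p$ layers of that cube. So each of the $K/p$ blocks with $\alpha_d=1$ has a red fraction in $[1/3,2/3]$. A block has weight $1/K$ in $\widehat P_n$, and $K^2=N$. Lemmas 1 and 2 give the result. □

In this example the variance stops growing once every block has a single color. The main point is that, for $d\ge2$, another coordinate can create mixed blocks again without changing any color.

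**Proposition 3** *For $d\ge2$ and $n\ge1$,*

$$W_n(\mathcal M)\ge\frac14\Big(1-\exp\Big(-\frac{K}{8640\,pN}\Big\lfloor\frac n{65K}\Big\rfloor\Big)\Big).$$

*Proof* A state is red if $x_d<1/2$. Each column then has at most one mixed block. For odd $j<p$, the interval with center $j/p$ and radius $1/(3p^2)$ is called a *window*. The chain repeats the following cycle of $64K+2\le65K$ steps.

- *Shuffle.* Redraw coordinates $1,\dots,d-1$ on $I$. Redraw coordinate $d$ on $(0,1/2)$ and on $(1/2,1)$.
- *First rest.*
- *Exchange.* Redraw coordinate $d-1$ on each window, and coordinate $d$ as in the shuffle. Fix all other values.
- *Second rest.*

All the maps are monotone and preserve the uniform law. Colors are inherited, so the red fraction is a martingale with mean $1/2$. We condition on the history at the start of a cycle. Let $\theta$ and $\theta'$ be the red fractions at its start and at its end.

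**1. The shuffle.** After it, the column $c\in[1,p]^{d-1}$ consists exactly of the offspring with $(\gamma_1,\dots,\gamma_{d-1})=c$. The columns are therefore independent, and the red fraction $\theta_c$ of each has expectation $\theta$.

Pair $c$ with $c'$ if $c_{d-1}$ is odd, $c'_{d-1}=c_{d-1}+1$ and their other indices agree. There are $p^{d-2}\lfloor p/2\rfloor\ge K/(3p)$ pairs. Call a state *marked* if its coordinate $d-1$ lies in a window. In a paired column, the states are marked independently with probability $1/(3p)$. The marks are independent of the colors and of the division into blocks.

**2. The first rest.** A paired column is *red-ready* if, after this rest, none of its blocks is mixed, one block is entirely red and marked, and no other state of the column is marked. *Blue-ready* is defined likewise.

Condition on the colors and blocks after the shuffle, and use (5).

- A block with red fraction $\theta_\alpha$ ends entirely red and marked with probability at least $\theta_\alpha/(6p)$. Indeed, it has a single ancestor with probability at least $1/2$, and by symmetry this ancestor is uniform in the block.
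- A block of one color ends without marks with probability at least $1-\mathbb E[A]/(3p)\ge1-1/(2p)$.
- A mixed block ends with one color and without marks with probability at least $\frac12(1-1/(2p))$.

The blocks evolve independently and $(1-1/(2p))^{p-1}\ge1/2$. Summing over the choice of the marked block, the column is red-ready with probability at least $\frac14\sum_\alpha\theta_\alpha/(6p)=\theta_c/24$. Now average over the shuffle. By independence of the columns, $c$ is red-ready and $c'$ is blue-ready with probability at least $\theta(1-\theta)/576$. We then call the pair *good*.

**3. The exchange.** The groups formed by coordinates $1,\dots,d-2$ are unchanged, and the offspring of a pair of columns form that pair again. Unmarked offspring stay in their column. If $c$ has $a$ marked offspring, it receives the $a$ marked offspring of the pair that are lowest in coordinate $d-1$. Redrawn values are almost surely distinct, so no cut separates equal values. Thus E2 holds throughout the cycle.

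A good pair has $K$ red and $K$ blue marked offspring. Each color has exactly $K/p$ of them in each of the $p$ equal parts of the window. The $K$ lowest thus include at least $\lfloor p/2\rfloor K/p\ge K/3$ of each color. The number of unmarked red offspring of $c$ is a multiple of $K$. Hence the new column $c$ has a block with red fraction in $[1/3,2/3]$.

**4. The second rest.** By Lemma 1, each such block adds at least $\frac29(1-e^{-32})K^{-2}\ge1/(5N)$ to the variance of the red fraction. Martingale increments are orthogonal, so

$$\mathbb E[(\theta'-\theta)^2]\ge\eta\,\theta(1-\theta),\qquad\eta:=\frac K{3p}\cdot\frac1{576}\cdot\frac1{5N}=\frac K{8640\,pN}.$$

Equivalently, $\mathbb E[\theta'(1-\theta')]\le(1-\eta)\,\theta(1-\theta)$. After $\ell$ cycles, the variance of the red fraction is therefore at least $(1-(1-\eta)^\ell)/4$, and it cannot decrease afterward. We conclude with Lemma 2. □

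In dimension one there is no spare coordinate. We create mixed blocks by changing a few colors, which can be done about $p$ times.

**Proposition 4** *For $d=1$ and $n\ge1$,*

$$W_n(\mathcal M)\ge\frac1{1024\,p^2}\min\Big(p,\Big\lfloor\frac n{65p}\Big\rfloor\Big).$$

*Proof* Here $K=p$. A state is red if $x<1/2$. A *leak* is the monotone step

$$\varphi(x,u):=\frac{pu}{2(p-1)}\quad\text{if }x<\tfrac12,\qquad\varphi(x,u):=\frac{1+u}2\quad\text{if }x>\tfrac12.$$

Blue states stay blue, and a red state turns blue exactly when $u>1-1/p$. A cycle consists of a rest, a leak and a rest. We perform $\min(p,\lfloor n/(65p)\rfloor)$ cycles and complete with idle steps. This chain is elementary.

Let $f$ be the indicator of red. Then $\widehat P_k(f_k)$ is the red fraction multiplied by $(1-1/p)^l\ge1/4$, where $l\le p$ is the number of leaks still to come.

Let $\theta$ be the red fraction just before a leak. Its mean lies in $[1/8,1/2]$, so Proposition 2 gives

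$$\mathbb E[\theta(1-\theta)]\ge(1-1/p)\,\mathbb E[\theta]\,(1-\mathbb E[\theta])\ge7/128.$$

Let $G$ be the event that no block is mixed at that time. At most one block was mixed before the rest, so $\mathbb P(G^c)\le3/32$ by (5). Hence $\mathbb E[\theta(1-\theta)1_G]\ge1/32$.

On $G$ we have $\theta=j/p$ for an integer $j$, and the leak leaves exactly $jp-j$ red states. If $0<j<p$, one block then has red fraction $1-\theta$. By Lemma 1, the next rest adds at least $\theta(1-\theta)/(2p^2)$ to the variance of the red fraction. So each cycle contributes at least $\frac1{16}\cdot\frac1{32}\cdot\frac1{2p^2}$ to (2). We conclude with Lemma 2. □

Without monotonicity, the color can be hidden at a scale that the sort does not resolve.

**Proposition 5** *Let $d\ge1$ and $n\ge1$, and let $M\ge2$ be an integer.*

1. *If $M^{n-1}<p$, then $W_n(\mathcal V_M)\ge M^{n-1}/(4pN)$.*
2. *Otherwise, $W_n(\mathcal V_M)\ge\frac14\big(1-e^{-(n-r)/(2N)}\big)$, where $r:=\lceil\log_Mp\rceil\le n-1$.*

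*Proof* In case 1, put $r:=n-1$. Coordinates $2,\dots,d$ are redrawn on $I$ at each step, and we describe the first coordinate. Every transition below has a density, so E2 holds.

Let $T:[0,1]\to[0,1]$ be the continuous zigzag map with $M$ linear branches of slopes $\pm M$, each onto, the last one increasing. Let $\chi_a$ be the indicator of $\{T^a(x)<1/M\}$, where $T^a$ is the $a$th iterate. It has $M^a$ jumps and is constant on the $M$-adic intervals of length $M^{-a-1}$.

The last $r$ steps correspond to $a=r,\dots,1$. Each sends a point of such an interval $E$ to a uniform point of $T(E)$. The function $\psi(\cdot,y)$ is obtained by averaging $1_{\{T(x)<y\}}$ over these intervals, so its variation on $(0,1]$ is at most $M$. For the cost $f=\chi_0$ we get $f_{n-r}=\chi_r$. Call a state red if $\chi_r(x_1)=1$. By the martingale property and Lemma 2, it suffices to bound from below the variance of the red fraction at time $n-r$.

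Let $t_1<t_2<\cdots$ be the jumps of $\chi_r$. Choose $\delta>0$ so that the intervals $[t_j-\delta,t_j+\delta]$ are disjoint and contained in $I$, and put $q:=\min(p,M^r)$. The first step ignores $x$. It is increasing and piecewise linear in $u$, and maps $((j-1)/p,j/p)$ linearly onto $(t_j-\delta,t_j+\delta)$ for $j\le q$. It gives independent fair colors to $qN/p$ states, which proves case 1.

In case 2 we have $q=p$. Steps $2,\dots,n-r$ map $((j-1)/p,j/p)$ linearly and increasingly onto the half of $(t_j-\delta,t_j+\delta)$ that has the color of $\min(x,t_p+\delta)$. Then $\psi(\cdot,y)$ has $p$ jumps of size at most $1/p$, and a jump of size at most $1$ at $x=1$. Its variation is at most $2\le M$. These steps preserve the colors of all states that occur.

For $1\le k\le n-r$, each block at time $k$ consists of the $K$ offspring generated with one cube $J_\gamma$. Let $\theta_k$ be the red fraction, with the convention $\theta_0:=1/2$, and let $v_k:=\mathrm{Var}\,\theta_k$. Given $\mathcal F_{k-1}$, the colors in a block are independent, with average probability $\theta_{k-1}$ of being red. So the red fraction $\vartheta$ of a block at time $k$ satisfies

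$$\mathbb E[\vartheta(1-\vartheta)]\ge(1-1/K)\,\mathbb E[\theta_{k-1}(1-\theta_{k-1})]\ge\tfrac12\big(\tfrac14-v_k\big).$$

By (2), $v_{k+1}-v_k\ge(\frac14-v_k)/(2N)$ for $1\le k<n-r$. Since $v_1=1/(4N)$, case 2 follows. □

We write $\asymp$ for equality up to positive factors that depend only on $d$ and $M$.

**Corollary 1** *The following holds for all $n\ge1$ and $p\ge2$.*

1. *If $d=1$, then $W_n(\mathcal M)\asymp\min(nN^{-3/2},N^{-1/2})$.*
2. *If $d\ge2$, then $W_n(\mathcal M)\asymp W_n(\mathcal V_1)\asymp\min(nN^{-1-1/(2d)},1)$. Moreover, $W_n(\mathcal M)\to1/4$ as $n\to\infty$.*
3. *If $d\ge1$ and $M\ge2$ is an integer, then*
$$W_n(\mathcal V_M)\asymp\min\Big(\frac1N\sum_{k=1}^n\min\Big(1,\frac{M^k}p\Big),\,1\Big).$$

*Proof* The upper bounds come from Propositions 1 and 2. In items 1 and 2, the lower bounds come from Lemma 3 if $n<65K$, and from Propositions 4 and 3 otherwise. In item 3, the sum is at most $2M^n/p$ in the first case of Proposition 5, and at most $n-r+3\le4(n-r)$ in the second. □

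**Remark 1** The large variances are due to selection with replacement. Suppose that each block is instead matched with the $K$ cubes by an independent uniform bijection. By Hoeffding's formula [7], a sum $\sum_xa(x,\pi(x))$ over a uniform bijection $\pi$ has variance $(K-1)^{-1}\sum_{x,\gamma}\bar a(x,\gamma)^2$, where $\bar a$ is the array $a$ centered in rows and columns. Apply this to the means of $f_k(\varphi_k(x,\cdot))$ over the cubes, and add the variances inside the cubes. The martingale increment at step $k$ has variance at most

$$\frac K{(K-1)N}\big(P_k(f_k^2)-P_{k-1}(f_{k-1}^2)\big).$$

The sum telescopes, and the stratified start has at most the MC variance. So the variance is at most $K/(K-1)$ times that of MC, for every $n$ and every sort.

## 4 Gaussian Examples

We now fix $N$ and let $n\to\infty$, for the chains

$$X_{n,j}=\rho_jX_{n-1,j}+\Phi^{-1}(U_{n,j}),\qquad0<\rho_j\le1, \tag{6}$$

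with $X_0$ standard normal. They belong to $\mathcal M$. When $\rho_i=1$, we write $\overline Y_n$ for the mean of coordinate $i$ over the states, and

$$\widehat F_n(t):=\widehat P_n\big(\{x_i<t\sqrt{n+1}\}\big).$$

Then $\overline Y_n$ is a centered martingale and $\mathbb E[\widehat F_n(t)]=\Phi(t)$. Constants in this section may depend on $N$.

### 4.1 Diffusion on the Line

**Proposition 6** *For $d=1$, $\rho_1=1$ and every $t\in\mathbb R$,*

$$\lim_{n\to\infty}\mathrm{Var}\,\widehat F_n(t)=\frac{\Phi(t)(1-\Phi(t))}{\sqrt N}.$$

*Consequently, $\sup_nW_n(\mathcal M)=1/(4\sqrt N)$ in dimension one.*

*Proof* Slabs and blocks coincide. Let $m^k_j$ be the block means, $\Sigma_k$ the sum of the $p$ empirical variances of the blocks, and $R_k$ the largest block diameter. A tilde denotes the same quantities for the families. For $f=g=x$, (3) reads $C_k=p^2\overline Y_k^2-p\widehat P_k(x^2)+\Sigma_k$. With (4), we obtain

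$$p^2\,\mathbb E[\overline Y_n^2]=p(n+1)+\mathbb E[C_0]-\mathbb E[\Sigma_n]-\sum_{k=1}^n\mathbb E[\widetilde\Sigma_k-\Sigma_k]. \tag{7}$$

**1. The blocks stay small.** Let $x_1<\dots<x_N$ be the states at time $k$. At least $j+1$ families meet $\{x_1,\dots,x_{jp+1}\}$, so $x_{(j+1)p}\le x_{jp+1}+\widetilde R_k$. Hence $R_k\le\widetilde R_k$.

Let $\xi_k$ be the largest absolute Gaussian increment at step $k$. Let $E_k$ be the event that each block uses a single parent. Given $\mathcal F_{k-1}$, it has a fixed positive probability, and

$$\widetilde R_k\le R_{k-1}1_{E_k^c}+2\xi_k.$$

By Minkowski's inequality, $R_k$ and $\widetilde R_k$ are bounded in $L^4$. So $\Sigma_k$ and $\widetilde\Sigma_k$ are bounded in $L^2$.

**2. The blocks seldom meet.** Put $D_k:=\min_{j\ne l}|m^k_j-m^k_l|$ and $G_k:=\sum_{j<l}|m^k_j-m^k_l|$. Majorization gives $G_k\ge\widetilde G_k$.

The difference $\zeta$ between the mean Gaussian increments of two families is centered and unbounded on both sides. So $c(L):=\min_{|a|\le L}(\mathbb E|a+\zeta|-|a|)>0$ for each $L$. Jensen's inequality, applied to the choice of parents, gives

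$$\mathbb E[G_k\mid\mathcal F_{k-1}]\ge G_{k-1}+c(L)\,1_{\{D_{k-1}\le L\}}.$$

By unbiasedness $\mathbb E[G_n]=O(\sqrt n)$, hence $\sum_{k<n}\mathbb P(D_k\le L)=O(\sqrt n)$ for each $L$.

If $D_{k-1}>2(R_{k-1}+\xi_k)$, the families are the new blocks and $\widetilde\Sigma_k=\Sigma_k$. The variables $R_{k-1}+\xi_k$ are tight, so $\sum_{k\le n}\mathbb P(\widetilde\Sigma_k\ne\Sigma_k)=o(n)$. By the Cauchy–Schwarz inequality, the sum in (7) is $o(n)$. Thus $\mathbb E[\overline Y_n^2]/(n+1)\to1/p$.

**3. Indicator functions.** By Proposition 2,

$$h_n(s,t):=\frac{\Phi(\min(s,t))-\Phi(s)\Phi(t)}p-\mathrm{Cov}\big(\widehat F_n(s),\widehat F_n(t)\big)\ge0.$$

Since $\int(\Phi-\widehat F_n)=\overline Y_n/\sqrt{n+1}$, the integral of $h_n$ over $\mathbb R^2$ is $1/p-\mathbb E[\overline Y_n^2]/(n+1)$, which tends to $0$. The $h_n$ are uniformly Lipschitz, because $\mathbb E|\widehat F_n(s)-\widehat F_n(s')|=|\Phi(s)-\Phi(s')|$. Hence $h_n(t,t)\to0$. □

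### 4.2 Diffusion with Mean Reversion

Let $d\ge2$ and fix $\rho\in(0,1)$. Denote by $\mathcal G_i$ the chain (6) with $\rho_i=1$ and $\rho_j=\rho$ for $j\ne i$. It describes a particle that diffuses along a channel. For $d=2$, it is also a driftless, uncorrelated form of the two-factor commodity model of [14].

We allow (S1) to be replaced with any *rank sort*. This is a fixed rule that forms $K$ blocks of $K$ states from the *rank table* alone, that is, from the set of the $N$ vectors of coordinate ranks. The chains (6) almost surely produce no ties. Examples are (S1) and the batch and split sorts of [10], with the ordered list cut into consecutive blocks.

A rank sort *protects* coordinate $i$ if there is an integer $r$ with $0<r<N$ such that, for every rank table, the $r$ states lowest in coordinate $i$ form a union of blocks. The sort (S1) protects coordinate $1$, with $r=N/p$.

**Lemma 4** *A rank sort protects at most one coordinate.*

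*Proof* Suppose that two coordinates are protected, with integers $r$ and $r'$. The intersection of the two corresponding sets of states is always a union of blocks, so its size is a multiple of $K$. But there are rank tables for which this size is $\min(r,r')$, and others for which it is $\min(r,r')-1$. □

**Proposition 7** *Let $d\ge2$ and $p\ge2$. Suppose that $\mathcal G_i$ is simulated with a rank sort that does not protect coordinate $i$. Then, for every $t\in\mathbb R$, the estimator $\widehat F_n(t)$ converges in law to a Bernoulli variable with mean $\Phi(t)$, and*

$$\lim_{n\to\infty}\mathrm{Var}\,\widehat F_n(t)=\Phi(t)(1-\Phi(t)).$$

*This applies to at least $d-1$ of the chains $\mathcal G_1,\dots,\mathcal G_d$. For (S1), it applies to every $\mathcal G_i$ with $i\ge2$.*

*Proof* The last two sentences follow from Lemma 4. Let $R_k$ now be the range of coordinate $i$ over all the states. Let $Z_k$ be the largest absolute value of their other coordinates. By unbiasedness and Chebyshev's inequality,

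$$\sup_k\mathbb P(Z_k>L)\le\frac{Nd}{(1-\rho^2)L^2}. \tag{8}$$

**1. A large gap can be brought inside a block.** We claim that for each $L$ there is $\varepsilon>0$ with the following property. On $\{Z_k\le L\}$, with conditional probability at least $\varepsilon$ given $\mathcal F_k$, some block at time $k+N$ contains two states whose coordinates $i$ differ by at least $R_k/N$.

Number the states at time $k$ from $1$ to $N$ by increasing coordinate $i$. Choose $r$ so that the gap between states $r$ and $r+1$ is at least $R_k/N$. Since coordinate $i$ is not protected, there is a rank table for which the $r$ lowest states do not form a union of blocks. Write it as $\{(\sigma_1(a),\dots,\sigma_d(a)):1\le a\le N\}$, with $\sigma_i(a)=a$.

Put $\kappa:=1+\Phi^{-1}(1-1/p)$ and $\Lambda:=3(L+N\kappa)$. At step $k+a$, for $1\le a\le N$, we require the following.

- Each state is a parent exactly once, and passes its number to its offspring.
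- State $a$ is matched with the cube $J_{(p,\dots,p)}$. For each $j$, its Gaussian increment in coordinate $j$ is within $1$ of $\rho_j^{a-N}\sigma_j(a)\Lambda$.
- All other increments have absolute value at most $\kappa$.

Whatever the blocks are, a suitable choice of parents has probability $K^{-N}$. Each prescribed range of increments meets the corresponding stratum in positive measure, and there are finitely many possible prescriptions. So the whole event has probability at least some $\varepsilon>0$ that does not depend on the states.

On this event, at time $k+N$, coordinate $j\ne i$ of state $a$ is within $L+N\kappa$ of $\sigma_j(a)\Lambda$. Its coordinate $i$ has increased by $a\Lambda$, up to an error of at most $N\kappa$. Thus the rank table is the chosen one, and the gap between states $r$ and $r+1$ has not decreased. Some block has members on both sides of this gap, which proves the claim.

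**2. The range is $o(\sqrt n)$.** Such a block has empirical variance at least $(R_k/N)^2/(2K)$ in coordinate $i$, and it has $K$ independent offspring. Hence

$$\mathbb E\big[(\overline Y_{k+N+1}-\overline Y_{k+N})^2\big]\ge\frac\varepsilon{2N^4}\,\mathbb E\big[R_k^21_{\{Z_k\le L\}}\big].$$

Since $\overline Y_k$ is a martingale with $\mathbb E[\overline Y_k^2]\le k+1$, we get

$$\sum_{k\le n}\mathbb E\big[R_k^21_{\{Z_k\le L\}}\big]=O(n). \tag{9}$$

Let $S_k:=\widehat P_k(x_i^2)-\overline Y_k^2$, so that $R_k^2/(2N)\le S_k\le R_k^2$. We have $\mathbb E[S_k]=k+1-\mathbb E[\overline Y_k^2]$, hence $\mathbb E[S_n]\le\mathbb E[S_k]+n-k$ for $k\le n$. Also $\mathbb E[S_k^2]\le P_k(x_i^4)=3(k+1)^2$. Therefore

$$\mathbb E[S_n]\le n-k+\mathbb E\big[R_k^21_{\{Z_k\le L\}}\big]+\sqrt3\,(k+1)\,\mathbb P(Z_k>L)^{1/2}.$$

Average over $(1-\delta)n\le k\le n$ and use (9). This gives

$$\limsup_{n\to\infty}\frac{\mathbb E[S_n]}n\le\delta+\sqrt3\,\sup_k\mathbb P(Z_k>L)^{1/2}.$$

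Letting $\delta\to0$ and $L\to\infty$, we obtain $\mathbb E[R_n^2]=o(n)$ from (8).

**3. The limit law.** Let $\eta>0$. If $0<\widehat F_n(t)<1$, then either $R_n>\eta\sqrt{n+1}$, or some state has its coordinate $i$ within $\eta\sqrt{n+1}$ of the threshold. The probability of the first event tends to $0$. That of the second is at most $N\eta$, by unbiasedness. So $\mathbb P(\widehat F_n(t)\in\{0,1\})\to1$, while the mean remains $\Phi(t)$. □

For $d=2$, the chains $\mathcal G_1$ and $\mathcal G_2$ differ only in the names of the coordinates. With (S1), the variance of $\widehat F_n(0)$ never exceeds $1/(4N^{1/4})$ for $\mathcal G_1$, by Proposition 2. For $\mathcal G_2$ it tends to $1/4$, whatever $N$ is.

## 5 Conclusion

For chains with independently advanced components, a product initial density and assumptions A1–A3, we have found the order of the worst-case SSS variance in $n$ and $N$, in the monotone case and for integer $M\ge2$. The exponent $1+1/(2d)$ of [3] is optimal in the worst case. For integer $M\ge2$, the constant grows like $M^n$ instead of $M^{2dn}$, until the MC level is reached.

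For monotone chains in dimension one, the variance of the estimated distribution function never exceeds that of $\sqrt N$ independent copies, and this bound is sharp. For $d\ge2$, no worst-case bound below $1/4$ holds uniformly in time, with any rank sort. Selection without replacement removes this obstruction.

Several cases remain open. We have not determined $W_n(\mathcal V_M)$ for noninteger $M$, nor for $M=d=1$. Proposition 7 gives no rate in $n$, and it does not cover sorts that use the numerical values of the states. It also leaves out the isotropic random walk in dimension $d\ge2$, for which we do not know whether SSS converges uniformly in time.

## References

1. Du, J., Dick, J., Pan, Z., Zhu, H.: Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431 (2026)
2. El Haddad, R., El Maalouf, J., Fakhereddine, R., Lécot, C.: Simulation of Markov chains with continuous state space by using simple stratified and Sudoku Latin square sampling. In: Advances in Modeling and Simulation, pp. 239–260. Springer, Cham (2022)
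3. El Haddad, R., Lécot, C., L'Ecuyer, P.: Simple stratified sampling for simulating multi-dimensional Markov chains. In: Monte Carlo and Quasi-Monte Carlo Methods 2022. Springer, Cham (2024)
4. Ewens, W.J.: Mathematical Population Genetics I, 2nd edn. Springer, New York (2004)
5. Gerber, M., Chopin, N., Whiteley, N.: Negative association, ordering and convergence of resampling methods. Ann. Stat. **47**, 2236–2260 (2019)
6. Heine, K., Whiteley, N.: Fluctuations, stability and instability of a distributed particle filter with local exchange. Stoch. Process. Appl. **127**, 2508–2541 (2017)
7. Hoeffding, W.: A combinatorial central limit theorem. Ann. Math. Stat. **22**, 558–566 (1951)
8. Lécot, C., Coulibaly, I.: A quasi-Monte Carlo scheme using nets for a linear Boltzmann equation. SIAM J. Numer. Anal. **35**, 51–70 (1998)
9. L'Ecuyer, P., Lécot, C., Tuffin, B.: A randomized quasi-Monte Carlo simulation method for Markov chains. Oper. Res. **56**, 958–975 (2008)
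10. L'Ecuyer, P., Munger, D., Lécot, C., Tuffin, B.: Sorting methods and convergence rates for Array-RQMC: Some empirical comparisons. Math. Comput. Simul. **143**, 191–201 (2018)
11. Li, Y., Wang, W., Deng, K., Liu, J.S.: Stratification and optimal resampling for sequential Monte Carlo. Biometrika **109**, 181–194 (2022)
12. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York (2011)
13. Moran, P.A.P.: Wandering distributions and the electrophoretic profile. Theor. Popul. Biol. **8**, 318–330 (1975)
14. Schwartz, E., Smith, J.E.: Short-term variations and long-term dynamics in commodity prices. Manage. Sci. **46**, 893–911 (2000)
15. Whiteley, N., Lee, A., Heine, K.: On the role of interaction in sequential Monte Carlo algorithms. Bernoulli **22**, 494–529 (2016)
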